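\documentclass[12pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=1in]{geometry}
\numberwithin{equation}{section}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\Vb}{\overline{\mathcal{V}}}
\newcommand{\Conf}{\mathcal{C}}
\newcommand{\fc}{\mathfrak{c}}
\newcommand{\fg}{\mathfrak{g}}
\newcommand{\fh}{\mathfrak{h}}
\newcommand{\fm}{\mathfrak{m}}
\newcommand{\fn}{\mathfrak{n}}
\newcommand{\relu}{\mathrm{ReLU}}
\newcommand{\loc}{\mathrm{loc}}
\DeclareMathOperator{\id}{id}
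\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\dv}{div}

\title{Two Points Suffice: Universal Approximation\\ by ReLU Flows Without Invariance}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine when a continuous-time residual network with piecewise affine layers can both interpolate and approximate arbitrary targets. The only assumption on the architecture is that the sign of a layer can be reversed. In dimension $n\ge2$, a network that is not affine and can steer any two points to any two points can steer any finite number of points. It then approximates every continuous map in $L^p$ if and only if its flows do not preserve a measure. We also give a criterion for uniform approximation of diffeomorphisms, which is necessary and sufficient for these networks in even dimensions. The results extend to piecewise smooth control families in which one Lie bracket is discontinuous. The proof turns that discontinuity into compactly supported flows, which do the work assigned to well functions and affine invariance in earlier theories.
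\end{abstract}

\section{Introduction and Problem Formulation}

For networks with one hidden layer, universal approximation has an exact criterion: a continuous activation function works if and only if it is not a polynomial~\cite{LLPS}. For deep residual networks, viewed as dynamical systems~\cite{E,HR}, the corresponding question is which families of layers become universal under composition.

Li, Lin and Shen~\cite{LLS} gave a general sufficient condition. The family should produce a \emph{well function}, a field that vanishes exactly on a bounded convex set, and it should be invariant under translations and certain diagonal maps. Later work found necessary and sufficient conditions for families that are affine invariant~\cite{CLLS} or contain all affine fields~\cite{CT}. In these results the assumed symmetry is essential, since it allows a nonlinearity to be moved, rescaled and smoothed at will. We remove this assumption for all networks built from piecewise affine operations.

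\subsection{The Dynamical Systems Setting}

Throughout, $n\ge2$. A \emph{control family} $\F$ is a set of globally Lipschitz vector fields on $\R^n$. We always assume that it is \emph{symmetric}: $f\in\F$ implies $-f\in\F$. Write $\varphi^f_t$ for the flow of $f$. The \emph{attainable set}
\[
\A=\A_\F=\{\varphi^{f_k}_{t_k}\circ\cdots\circ\varphi^{f_1}_{t_1}\;:\;k\ge1,\ f_i\in\F,\ t_i\ge0\}
\]
is a group of homeomorphisms, whose elements we call flow maps. By Euler's method, they are locally uniform limits of residual networks with layers $x\mapsto x+\delta f(x)$, $f\in\F$.

A field is \emph{piecewise affine} if it is continuous, and affine on each cell of a finite hyperplane arrangement. This includes every residual block made of affine maps, convolutions, ReLU, leaky ReLU and max-pooling. The block may have any depth, and its parameters may be frozen or tied in any way.

\subsection{The Problem of Characterization}

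Let $\Conf_N$ be the set of $N$-tuples of distinct points of $\R^n$. It is connected. We call $\F$ \emph{$N$-point controllable} if $\A$ acts transitively on $\Conf_N$.
\begin{itemize}
\item $\F$ has the \emph{universal interpolation property} (UIP) if it is $N$-point controllable for every $N$.
\item $\F$ has the \emph{universal approximation property} (UAP) if for every continuous $\Psi:\R^n\to\R^n$, compact $K$, $p\in[1,\infty)$ and $\varepsilon>0$, some $g\in\A$ satisfies $\|g-\Psi\|_{L^p(K)}\le\varepsilon$.
\end{itemize}
The UAP implies approximation of continuous maps into $\R^m$, after composing with any Lipschitz terminal map whose range covers that of the target~\cite{LLS}.

Cheng, Li, Lin and Shen~\cite{CLLS} pointed out two difficulties that arise without invariance. The UIP is an infinite list of controllability problems, one for each $N$. Moreover, it does not imply the UAP, as a volume-preserving example shows. We prove that for nonlinear piecewise affine families the list reduces to $N=2$, and that an invariant measure is the only obstruction to passing from interpolation to approximation.

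\section{Main Results and Implications}

\subsection{Notation}

Smooth means $C^\infty$, and a map is \emph{smooth at} $x$ if it is smooth near $x$. We write $[X,Y]=DY\,X-DX\,Y$ and $g^*Y=(Dg)^{-1}Y\circ g$. For Lipschitz fields and bi-Lipschitz maps these are defined almost everywhere. For a vector $v$ and a covector $\xi$, the matrix $v\otimes\xi$ sends $u$ to $\xi(u)v$. An \emph{invariant measure} of $\F$ is a nonzero positive Radon measure on $\R^n$ preserved by every flow map.

\subsection{Approximation Results}

\begin{theorem}[Characterization for ReLU Families]\label{thm:relu}
Let $\F$ be a symmetric family of piecewise affine fields on $\R^n$, $n\ge2$.
\begin{enumerate}
\item $\F$ has the UIP if and only if it is two-point controllable and contains a field that is not affine.
\item In that case, $\F$ has the UAP if and only if it has no invariant measure.
\end{enumerate}
\end{theorem}

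We deduce this from a more general statement, which needs two definitions.

\begin{definition}[Piecewise Smooth Field]
A Lipschitz field $f$ is \emph{piecewise smooth} if $Df\in BV_\loc$ and the following holds outside a closed set $\Sigma$ with $\mathcal H^{n-1}(\Sigma)=0$. Each point has a neighborhood, cut into two sides by a smooth hypersurface, such that $f$ is smooth on each side up to the hypersurface.
\end{definition}

Piecewise affine fields and fields of class $C_c^\infty$ are piecewise smooth.

\begin{definition}[Kink]
A family has a \emph{kink} if there are members $f_1,f_2$ and a point $p$ on a smooth hypersurface $\Gamma$ with the following properties. Near $p$, both fields are smooth on each side of $\Gamma$ up to $\Gamma$, and the two one-sided limits of $[f_1,f_2]$ at $p$ differ.
\end{definition}

\begin{theorem}[One Kink Suffices]\label{thm:kink}
Let $\F$ be a symmetric, two-point controllable family of piecewise smooth fields that has a kink. Then $\F$ has the UIP. It has the UAP if and only if it has no invariant measure.
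\end{theorem}

\begin{theorem}[Uniform Approximation]\label{thm:unif}
Let $\F$ be as in Theorem~\ref{thm:kink}, or a symmetric piecewise affine family with the UIP. Then at least one of the following holds.
\begin{enumerate}
\item[(a)] Every orientation-preserving smooth diffeomorphism of $\R^n$ is a locally uniform limit of flow maps.
\item[(b)] There is a nonzero positive Radon measure that each flow map multiplies by a constant.
\item[(c)] The dimension is odd, and an open set of full measure carries a smooth contact structure that each flow map preserves wherever it is smooth.
\end{enumerate}
Statements (a) and (b) exclude each other. In particular, for even $n$, (a) holds if and only if (b) fails.
\end{theorem}

Two-point controllability is a single control problem in $\R^{2n}$, and it can often be checked by hand. In the examples we use that an orbit is open if the fields span the tangent space at one of its points. If all orbits in $\Conf_2$ are open, there is only one.

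\begin{example}[Frozen Hidden Layer]\label{ex:frozen}
Fix $M\in\R^{k\times n}$ and $q\in\R^k$. Put $\sigma(x)=\relu(Mx+q)$ and $\F=\{V\sigma:V\in\R^{n\times k}\}$. Then (a) holds if and only if
\begin{equation}\label{eq:frozen}
\operatorname{rank}M=n\quad\text{and}\quad \sigma(x)\ne0\ \text{ for all }x.
\end{equation}
In that case the UIP and the UAP hold too. So $n+1$ frozen neurons are necessary and sufficient. One choice is $\relu(x_1),\dots,\relu(x_n)$ and $\relu(1-\sum_i x_i)$.

If \eqref{eq:frozen} fails, the flow maps share a fixed point or commute with a nonzero translation, so (a) fails. Assume \eqref{eq:frozen}. The fields span at $(x,y)$ unless $\sigma(y)=c\,\sigma(x)$ with $c>0$. Suppose that such a relation holds along a whole orbit. Using the fields $\sigma_iu$, with $u\in\R^n$ and $\sigma_i(x)>0$, we can move $x$ along any polygonal path, and then $\dot y=c\dot x$. Differentiating $\sigma_i(y)=c\,\sigma_i(x)$ gives $\dot c=0$. Hence $\sigma(cx+d)=c\,\sigma(x)$ on $\R^n$ for some constants $(c,d)\ne(1,0)$. If $c\ne1$, then $\sigma$ vanishes at $d/(1-c)$. If $c=1$, then $Md=0$. Both contradict \eqref{eq:frozen}, so $\F$ is two-point controllable.

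Let $\sigma_i$ be nonconstant. A measure $m$ as in (b) has full support. The flow of $\sigma_iu$ fixes an open set, so it preserves $m$. As $u$ is arbitrary, $\nabla(\sigma_im)=0$, whence $\sigma_im=0$, a contradiction. Next, another neuron $\sigma_j$ is active near a point of the hyperplane where $\sigma_i$ switches on. So on some open set both are active and $\mu=\sigma_j/\sigma_i$ has $d\mu\ne0$. If all $\sigma_iu$ and $\mu\sigma_iu$ preserve $\ker\theta$ there, then $d\mu\wedge\theta=0$, and $\theta$ is not a contact form. This excludes (c).
\end{example}

\begin{example}[Arbitrary Behavior off a Half-Space]
Let $\F$ be piecewise affine and not affine, and suppose that one member has first component bounded below by a positive constant. Suppose also that some members are affine on a half-space $\{x_1>R\}$ and generate there the Lie algebra of all affine fields. Then $\F$ has the UIP and the UAP, whatever its members do elsewhere. Indeed, any two points can be moved into the half-space, where the Chow--Rashevsky theorem applies. There an invariant measure would be invariant under local translations and dilations, hence zero.
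\end{example}

\begin{example}[A Hidden Invariant Measure]\label{ex:hidden}
Let $n=2$. Take a nonzero, compactly supported, piecewise quadratic $C^1$ function on $\{x_1<0\}$, and let $f$ be its rotated gradient. Set
\[
\F=\{\pm(1+\relu(x_1))e_1,\ \pm e_2,\ \pm f\}.
\]
In the coordinates $(u,x_2)$ with $du=dx_1/(1+\relu(x_1))$, the first two fields generate the translations. Together with the translates of $f$ they span at every pair, because no nonzero linear combination of the components of $f$ is periodic. So $\F$ has the UIP. It preserves $du\,dx_2$ and lacks the UAP, although one of its fields has nonconstant divergence.
\end{example}

\begin{remark}[Scope]
One point does not suffice. The fields $\pm e_i$ and $\pm\relu(x_i)e_i$ are one-point controllable, but their flows preserve the order of each coordinate. Our theorems do not cover families without a kink, such as those with smooth activations, or arbitrary Lipschitz families. We do not decide whether (a) and (c) exclude each other.
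\end{remark}

\subsection{Approximation Theory of Deep Neural Networks}

The constructions in~\cite{LLS,RZ,TG} rely on placing the nonlinearity freely by changing weights and biases. Cheng et al.~\cite{CLLS} characterized the UIP for affine invariant families. Duan and Cai~\cite{DC} showed that all affine fields together with ReLU suffice for uniform approximation. The closest result to ours is that of Cai and Tai~\cite{CT}: for all affine fields together with one Lipschitz field $\pm\psi$, statement (a) holds exactly when $\dv\psi$ is not constant.

The results of~\cite{LLS,CLLS,CT} allow more general nonlinearities than ours. In exchange, we need neither affine fields nor translations, and the family may be finite. Example~\ref{ex:hidden} shows that the divergence test is no longer valid in this setting. Theorem~\ref{thm:relu} also separates the two kinds of approximation. If $\psi$ is piecewise affine and not affine, the family of Cai and Tai is universal in $L^p$ even when $\dv\psi$ is constant. The related passage from interpolation to approximation of probability distributions is studied in~\cite{ACZL}.

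\subsection{Control Theory and Transformation Groups}

Known controllability results for ensembles and diffeomorphisms mostly concern smooth fields. They assume closure under multiplication by functions~\cite{AC} or an approximation property of the Lie algebra~\cite{AS}, or they treat particular or generic families~\cite{CLT,AK}. Theorem~\ref{thm:kink} is closer to Jordan's theorem that a primitive permutation group containing a transposition is the full symmetric group. Two-point controllability supplies primitivity, and the kink supplies elements of small support.

The second assertion is the main step of the proof. A kink contains oscillations of every frequency, with only polynomially small amplitude. Two-point controllability lets us build, from the flows themselves, filters that keep an oscillation near one point and remove everything near another. The bracket of two opposite oscillations then leaves a smooth field with compact support. After that we can apply Cartan's classification of primitive Lie algebras, although the original fields are not differentiable.

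Several tools are adapted from elsewhere. Lemma~\ref{lem:rank} is a version of Sussmann's orbit theorem~\cite{Su}, and the filter estimates are standard semiclassical calculations~\cite{Z}. We use the displacement argument from proofs of simplicity~\cite{Ep} and the permutations of cubes in~\cite{Ka,BG}. The scheme of contracting cells and then interpolating comes from~\cite{LLS}.

\section{Preliminaries}

In this section $\F$ is a symmetric, two-point controllable family of piecewise smooth fields.

\subsection{Flows of Piecewise Smooth Fields}

The flow of a Lipschitz field is bi-Lipschitz, and its derivative solves the variational equation for almost every initial point. So its Jacobian determinant is positive, and for Lipschitz $Y$,
\begin{equation}\label{eq:lie}
(\varphi^f_t)^*Y-Y=\int_0^t(\varphi^f_s)^*[f,Y]\,ds\quad\text{a.e.}
\end{equation}

\begin{lemma}\label{lem:reg}
Every $g\in\A$ is smooth on an open set of full measure, and $Dg\in BV_\loc$.
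\end{lemma}

\begin{proof}
The space $BV_\loc\cap L^\infty$ is an algebra that is stable under bi-Lipschitz changes of variable~\cite[Chapter 3]{AFP}. Both properties therefore pass to compositions, and we may take $g=\varphi^f_t$. The Picard series for the variational equation converges in this algebra, so $Dg\in BV_\loc$.

Cover $\R^n\setminus\Sigma$ by countably many of the neighborhoods in the definition, with hypersurfaces $\Gamma_j$. The trajectories that meet $\Sigma$ fill a null set, since $\mathcal H^n(\R\times\Sigma)=0$. So do those that meet some $\Gamma_j$ tangentially. To see this, apply the area formula to the locally Lipschitz map $(s,z)\mapsto\varphi^f_s(z)$ on $\R\times\Gamma_j$. If $f(z)$ is tangent to $\Gamma_j$, then its differential, when it exists, annihilates $(1,-f(z))$.

Thus almost every trajectory on $[0,t]$ avoids $\Sigma$, meets the $\Gamma_j$ only transversally, and has both endpoints off them. It splits into finitely many arcs, each lying in one neighborhood and having its endpoints off the hypersurface. Each arc crosses that hypersurface finitely often. By the implicit function theorem, $g$ is smooth at the initial point.
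\end{proof}

\subsection{Admissible Fields}

A \emph{path} in $\A$ is a family $g_t=\varphi^{f_k}_{s_k(t)}\circ\cdots\circ\varphi^{f_1}_{s_1(t)}$, with $f_i\in\F$ and continuous real functions $s_i$. A Lipschitz field $X$ is \emph{admissible} if $\varphi^X_t(x)$ is a limit of paths, locally uniformly in $(t,x)$. Adjoining admissible fields to $\F$ creates no new admissible fields and no new limits of flow maps, since each new factor can be replaced by a path that approximates it.

\begin{lemma}\label{lem:euler}
Let $X$ be Lipschitz. Suppose that for every compact $K$ and $\eta>0$, some path satisfies $|g_s-\id-sX|\le\eta s$ on $K$ for all small $s\ge0$. Then $X$ is admissible.
\end{lemma}

\begin{proof}
For $ks\le t\le(k+1)s$, use $g_{t-ks}\circ g_s^k$. Take $K$ to be a large ball. On bounded sets of times and initial points, the discrete Gr\"onwall inequality bounds the error by $C(\eta+s)$. For negative times use $g_s^{-1}$, which satisfies the same kind of estimate for $-X$ on a slightly smaller ball.
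\end{proof}

It follows that linear combinations of admissible fields are admissible. So is the bracket of two admissible fields, provided that it agrees a.e.\ with a Lipschitz field. In that case the commutator of the two flows at time $\sqrt s$ equals $\id+s[X,Y]+o(s)$, locally uniformly~\cite{RS}.

\subsection{Conjugate Flows}

A \emph{conjugate flow} is a group $\psi_t=g^{-1}\circ\varphi^f_t\circ g$ with $g\in\A$ and $f\in\F$. Its \emph{velocity} is $g^*f$. We say that $\psi$ is \emph{smooth at} $x$ if $(t,y)\mapsto\psi_t(y)$ is smooth at $(0,x)$. By Lemma~\ref{lem:reg}, this holds on an open set of full measure.

Let $\V$ be the span of all velocities, and let $\Vb$ be its closure in $L^1_\loc$. Both are invariant under $g^*$ for $g\in\A$. Given conjugate flows $\psi^1,\dots,\psi^m$, put
\[
\tau_t=\psi^m_{t_m}\circ\cdots\circ\psi^1_{t_1},\qquad t\in\R^m .
\]
The map $t\mapsto\tau_t^*Y$ is continuous in $L^1_\loc$. So $\int k(t)\tau_t^*Y\,dt\in\Vb$ whenever $Y\in\Vb$ and $k\in C_c(\R^m)$.

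A \emph{frame ball} is an open ball $U$ together with $n$ conjugate flows that are smooth, with independent velocities, at every point of $\overline U$. For $x\in\overline U$, the map $t\mapsto\tau_t(x)$ is then a diffeomorphism near $0$. In particular, each $x\in U$ can be sent to any point of $U$ by a flow map that is smooth at $x$.

\begin{lemma}\label{lem:rank}
There are a nonempty open set $O\subset\Conf_2$ and $2n$ conjugate flows, smooth at both points of each pair in $O$, whose velocities at each such pair form a basis of $\R^{2n}$. Moreover:
\begin{enumerate}
\item Every nonempty open set contains a frame ball.
\item If $U$ is a frame ball, $x\in U$ and $y\ne x$, then some $g\in\A$ that is smooth at $x$ satisfies $(gx,gy)\in O$. If also $y\in U$, then $g$ can be taken smooth at $y$ as well.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $\A$ act on $\Conf_2$. At each pair, consider the span of the velocities of the conjugate flows that are smooth there, and let $d$ be the largest dimension of this span. Near a pair where $d$ is attained, $d$ such flows span a smooth distribution. It contains the velocity of every conjugate flow wherever that flow is smooth. Conjugating the $d$ flows by one another shows that it is involutive. Let $O$ be a foliation box for it.

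Every conjugate flow keeps each point of $O$ in its plaque until the point leaves $O$. For almost every point this follows from Fubini's theorem, because the trajectory lies in the smooth set at almost every time. For the other points it follows by continuity. The same then holds for each box $gO$, $g\in\A$, and countably many of these boxes cover $\Conf_2$.

Near any of its points, a plaque is swept out by short compositions of conjugate flows. Locally it therefore lies in a plaque of any other box containing that point. So each plaque meets only countably many plaques of the cover, and the leaves formed by chains of plaques are countable unions of plaques. The leaves are $\A$-invariant. If $d<2n$ they are null sets, contrary to transitivity. Hence $d=2n$.

Choose countably many $g_i\in\A$ such that the sets $g_i^{-1}O$ cover $\Conf_2$. The set $\Omega\subset\R^n$ where all $g_i$ are smooth has full measure. Conjugating by a suitable $g_i$ gives a frame ball around any point of $\Omega$, which proves (1). For (2), choose a small $t$ with $\tau_tx\in\Omega$, and also $\tau_ty\in\Omega$ if $y\in U$. Then take $g=g_i\circ\tau_t$ for a suitable $i$.
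\end{proof}

Velocities may be discontinuous, so the next lemma does not follow from the usual stability theory for differential equations.

\begin{lemma}\label{lem:real}
If $U$ is a frame ball, then every $X\in\Vb\cap C_c^\infty(U)$ is admissible.
\end{lemma}

\begin{proof}
Call a path \emph{tame with velocity} $Y$ if, as $s\downarrow0$, the quotient $(g_s-\id)/s$ is locally bounded and converges to $Y$ locally uniformly on an open set of full measure. Conjugate flows are tame. Velocities add under composition, and conjugation by $\theta\in\A$ replaces $Y$ by $\theta^*Y$. Hence each $Y\in\V$ is the velocity of a tame path. The exceptional set is closed and null. So for any compact $K'$ there is a continuous function $u$ with
\begin{equation}\label{eq:major}
|g_s-\id-sX|\le su\quad\text{on }K'\text{ for small }s,
\end{equation}
and with $\|u\|_{L^1(K')}$ as close as we like to $\|Y-X\|_{L^1(K')}$.

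Let $\theta_t$, $t\in Q=[-\delta,\delta]^m$, be a product of conjugate flows. Let $t_1,\dots,t_l$ be the centers of a fine grid in $Q$. The \emph{average} of $g_s$ is the composition of the maps $\theta_{t_i}^{-1}\circ g_{s/l}\circ\theta_{t_i}$. It is tame with velocity $l^{-1}\sum_i\theta_{t_i}^*Y$. As the grid is refined, $l^{-1}\sum_iu(\theta_{t_i}x)$ converges uniformly to the mean of $u(\theta_tx)$ over $Q$.

Fix a large closed ball $K\supset U$ and compact sets $\supp X\Subset S_1\Subset S_2\subset U$. We average twice.

\emph{First average.} Cover a neighborhood of $K$ by finitely many sets $g^{-1}U$. Let $\theta_t$ be the product of the corresponding conjugates of the frame flows. Let $\delta$ be small and $t$ uniform in $Q$. For every $x$ near $K$, the law of $\theta_tx$ has density at most $C_\delta$. This is seen by fixing all parameters except those of a frame that covers $x$.

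Given $\eta>0$, take $\delta$ so small that $\|\theta_t^*X-X\|_{L^1}\le\eta/2$ on $Q$. Then take $Y\in\V$ very close to $X$ in $L^1$ on a larger ball. The averaged path has velocity within $\eta$ of $X$ in $L^1(U)$. By \eqref{eq:major} and the density bound, it moves every point near $K$ and outside $S_1$ by at most $\eta s$.

\emph{Second average.} Call this new path $g_s$, and choose $u$ as in \eqref{eq:major} with $\|u\|_{L^1(U)}\le2\eta$. Average over the frame flows $\tau_t$ of $U$, with $t\in[-\delta',\delta']^n$. They are smooth on $U$, so near $S_2$,
\[
\tau_t^{-1}g_s\tau_t(x)-x=sX(x)+s\,O\big(\delta'+u(\tau_tx)\big)+o(s).
\]
The average therefore differs from $\id+sX$ by at most $Cs(\delta'+\delta'^{-n}\eta)$ on $S_2$, and by at most $Cs\eta$ on $K\setminus S_2$. Here $C$ is independent of $\delta'$ and $\eta$. Choose $\delta'$ first and $\eta$ second, and apply Lemma~\ref{lem:euler}.
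\end{proof}

\subsection{Two Classical Results}

There are four \emph{models} of vector fields on $\R^n$:
\begin{itemize}
\item $\mathsf W$, all fields;
\item $\mathsf S$, the divergence-free fields;
\item $\mathsf H$, the Hamiltonian fields of the standard symplectic form, for even $n$;
\item $\mathsf K$, the contact fields of $dz+\sum_i(x_i\,dy_i-y_i\,dx_i)$, for odd $n$.
\end{itemize}
Give each coordinate weight $1$, except that $z$ has weight $2$ in $\mathsf K$. Let $\delta_\lambda$ be the corresponding dilations and $E$ their generator. Put $\mathsf{CS}=\mathsf S+\R E$ and $\mathsf{CH}=\mathsf H+\R E$.

\begin{proposition}[Cartan's Classification~\cite{Ca,Gu,MT,Sh}]\label{prop:cartan}
Let $L$ be a closed, infinite-dimensional Lie algebra of formal vector fields at $0\in\R^n$ whose values at $0$ span $\R^n$. Suppose that the fields vanishing at $0$ form a maximal subalgebra $L_0$. Then either the linear parts of $L_0$ commute with a complex structure, or in suitable formal coordinates $L$ is one of
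\[
\mathsf W,\quad\mathsf S,\quad\mathsf{CS},\quad\mathsf H,\quad\mathsf{CH},\quad\mathsf K .
\]
In these six cases, the closed derived algebra $L'$ is the corresponding model, and it lies in every nonzero closed ideal of $L$. The normalizers of $\mathsf W,\mathsf S,\mathsf H,\mathsf K$ are $\mathsf W,\mathsf{CS},\mathsf{CH},\mathsf K$. Each polynomial field in a model is a sum of brackets of such fields.
\end{proposition}

On a ball, the fields of a model are given by unconstrained potentials: components, $(n-2)$-forms, Hamiltonians or contact Hamiltonians. They can therefore be approximated by polynomial fields, and cut off, within the model.

\begin{proposition}[Sternberg~\cite{St}]\label{prop:stern}
Let $\Lambda$ be an invertible diagonal contraction, none of whose eigenvalues is a product of more than $k$ eigenvalues, where $k\ge1$. A smooth germ with the same $k$-jet as $\Lambda$ is conjugate to $\Lambda$ by a smooth germ with the $k$-jet of the identity.
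\end{proposition}

\section{Proof of Main Results}

Until Section~\ref{sec:pl}, $\F$ satisfies the hypotheses of Theorem~\ref{thm:kink}, and \emph{we adjoin to it all admissible fields of class $C_c^\infty$}. The enlarged family satisfies the same hypotheses, approximates the same maps and has the same invariant measures. We return to the original family only to prove exact interpolation.

\subsection{From a Kink to Fields with Compact Support}

Let $f_1,f_2,\Gamma,p$ form a kink, and let $\nu$ be normal to $\Gamma$. Since $f_i$ is continuous, the jump of $Df_i$ has the form $a_i\otimes\nu$. The jump of $[f_1,f_2]$ is then
\begin{equation}\label{eq:jump}
(\nu\cdot f_1)\,a_2-(\nu\cdot f_2)\,a_1 .
\end{equation}
So we may assume that $f_1$ is transversal to $\Gamma$ at $p$. Near $p$, use the coordinates $(s,z)\mapsto\varphi^{f_1}_s(z)$, $z\in\Gamma$. They are $C^1$, and smooth on each side up to $s=0$. In them $f_1=\partial_s$, and $f_2$ becomes a Lipschitz field $e(s,z)$, smooth on each side. Its derivative $\partial_se$ jumps at $s=0$ by a nonzero vector $v(z)$. We regard $v$ as a field independent of $s$.

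Fix a small $s_0>0$ and a frame ball $U\Subset\{s_0<s<2s_0\}$. Shrink $U$ so that $ds(v)$ vanishes either everywhere or nowhere on it. For $|r|\le3s_0$, the conjugate flow $\varphi^{f_1}_{-r}\circ\varphi^{f_2}_t\circ\varphi^{f_1}_r$ is, near $U$, the flow of
\[
e_r(s,z)=e(s+r,z).
\]

Let $\V_x$ be the span of the germs at $x$ of velocities of conjugate flows that are smooth at $x$, and put
\[
\fh_x=\{DY(x):Y\in\V_x,\ Y(x)=0\}.
\]
If $\psi$ is smooth at $x$ and $Y\in\V_x$, then $\psi_t^*Y\in\V_x$ for small $t$. Differentiating $1$-jets in $t$ shows that $\fh_x$ is a Lie algebra. If $g\in\A$ is smooth at $x$, then $Dg(x)$ conjugates $\fh_x$ to $\fh_{gx}$. At $x=(s,z)\in U$, subtract the limits of the $1$-jets of $e_r$ as $r\to-s$ from the two sides. This gives
\begin{equation}\label{eq:rankone}
v\otimes ds\in\fh_x .
\end{equation}

\begin{lemma}\label{lem:embed}
After shrinking $U$, there are conjugate flows, smooth on $\overline U$, whose velocities $Y_j$ make $\Phi=(ds(Y_1),\dots,ds(Y_m))$ injective on $\overline U$.
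\end{lemma}

\begin{proof}
Suppose that the covectors $ds\circ N$, $N\in\fh_x$, span at some $x\in U$. Then a suitable $\Phi$ is an immersion at $x$, and we are done. Assume instead that they span at no point. We will contradict Lemma~\ref{lem:rank} by finding an invariant foliation.

\emph{Step 1: an invariant subspace.} Fix $x$, and take $\zeta\ne0$ with $ds(N\zeta)=0$ for all $N\in\fh_x$. Let $H$ be the connected Lie group of $\fh_x$. Applying this to the conjugates of \eqref{eq:rankone} gives
\[
ds(kv)\,ds(k^{-1}\zeta)=0\qquad(k\in H).
\]
Both factors are analytic on $H$, so one of them vanishes identically. Thus $\ker ds$ contains an irreducible $\fh_x$-submodule. The matrix $v\otimes ds$ acts as zero on it, and hence on every isomorphic submodule. So $\ker ds$ contains all of these.

For each isomorphism class of irreducible submodules, take the sum of its members. This gives finitely many subspaces $P^1_x,\dots,P^l_x$. The derivatives of flow maps permute them at smooth points. Transport by the frame flows makes them smooth distributions on a smaller ball, and they are constant in the trivialization given by $D\tau_t$. At each point one of them lies in $\ker ds$. Shrinking again, we may assume that $P^1\subset\ker ds$ throughout.

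\emph{Step 2: no permutations for short times.} Let $\psi$ be a conjugate flow. Work on a smaller ball, with $t$ small. In the trivialization above, $D\psi_t$ is a $BV$ function with values in finitely many disjoint compact sets, one for each permutation. The sets of points with a given permutation therefore have finite perimeter.

Suppose that the permutation is not constant a.e. By the Federer--Vol'pert theorem~\cite[Chapter 3]{AFP}, $D\psi_t$ then has a jump point whose one-sided limits $M_\pm$ induce different permutations. Since $D\psi_t$ is a gradient, $N=M_+^{-1}M_-$ has the form $I+a\otimes\xi$, and $\det N>0$. Hence $N^k=I+c_k\,a\otimes\xi$ with $c_k>0$. Some power of $N$ preserves each $P^i$, so $a\otimes\xi$ does, and so does $N$. This is a contradiction.

The permutation is therefore constant. It is the identity for small $t$, because $\psi$ is smooth at some point of the ball.

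\emph{Step 3: a foliation.} Iterated brackets of sections of $P^1$ span an involutive distribution contained in $\ker ds$. Its rank is constant, since the frame flows preserve it. By Step 2 and Lemma~\ref{lem:reg}, $D\psi_t$ preserves it a.e.\ for small $t$. So the Lipschitz map $\psi_t$ sends plaques into plaques. Take two points on one plaque. For every conjugate flow that is smooth at both, the transversal components of its velocity agree at these points. This contradicts Lemma~\ref{lem:rank}(2).
\end{proof}

We now build the filters. Let $h\downarrow0$ be a parameter. A family $Y_h$ in $\Vb\otimes\C$ is \emph{tempered} if it is $O(h^{-M})$ in $L^1_\loc$ for some $M$. It is \emph{negligible} on an open set if it is $O(h^N)$ in $L^1_\loc$ there for every $N$. On an open subset of $U$, we write
\begin{equation}\label{eq:exp}
Y_h\sim e^{is/h}\sum_{j\ge0}h^jA_j
\end{equation}
if the $A_j$ are smooth and the error after $N$ terms is $O(h^N)$ in $L^1_\loc$ for every $N$.

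Take $m$ conjugate flows and $b\in C_c^\infty(\R^m)$, and write $b(w)=\int k(t)e^{it\cdot w}dt$. Let $\chi\in C_c^\infty(\R^m)$ equal $1$ near $0$. Define the \emph{filter}
\[
T_bY=\int k(t)\,\chi(ht)\,\tau_{ht}^*Y\,dt .
\]
It is bounded on $L^1_\loc$ uniformly in $h$, and it preserves tempered families. Since $k$ decays rapidly, changing $\chi$ has a negligible effect on them. So we may take the support of $\chi$ as small as we like. In particular, $T_b$ preserves negligibility on any open set.

\begin{lemma}\label{lem:filter}
Let $Y_h$ be tempered.
\begin{enumerate}
\item Suppose that \eqref{eq:exp} holds on an open set where the $m$ flows are smooth, and let $\Phi$ be the vector of $s$-components of their velocities. Then $T_bY_h$ has an expansion there, with leading coefficient $b(\Phi)A_0$. All its coefficients vanish at $x$ if $b=0$ near $\Phi(x)$. They agree with the $A_j$ at $x$ if $b=1$ near $\Phi(x)$.
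\item For $x\in U$ and $y\ne x$, there is a filter that leaves expansions unchanged on a fixed neighborhood of $x$, and makes every tempered family negligible on a fixed neighborhood of $y$.
\end{enumerate}
\end{lemma}

\begin{proof}
(1) By Taylor's formula,
\[
\tau_{ht}^*(e^{is/h}A)=e^{is/h}e^{it\cdot\Phi}\Big(A+\sum_{1\le j<N}h^jR_j(t)+O\big(h^N(1+|t|)^{2N}\big)\Big),
\]
where the $R_j$ are polynomials in $t$ with smooth coefficients and $R_j(0)=0$. Integration against $k$ turns each monomial in $t$ into a derivative of $b$ at $\Phi$.

(2) Take $g$ from Lemma~\ref{lem:rank}(2), and use the conjugates by $g$ of the $2n$ flows of that lemma. They are smooth at $x$. Let $Y_j$ be the velocities before conjugation, and put
\[
P=\{(\eta\cdot Y_j(gy))_{j\le2n}:\eta\in\R^n\}\subset\R^{2n}.
\]
The vectors $(Y_j(gx),Y_j(gy))$ form a basis, so $\dim P=n$ and $\Phi(x)\notin P$. Choose $b=1$ near $\Phi(x)$, with support disjoint from $P$. The claim near $x$ follows from (1).

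For the claim near $y$ we may undo the conjugation, since $g$ is bi-Lipschitz. Then the flows are smooth at $y$. Apply $T_b$ to a constant vector times the plane wave of frequency $\eta$, and evaluate at $y'$ near $y$. With $u=ht$, the result is $h^{-2n}$ times an integral over $u\in\supp\chi$ and $w\in\supp b$. Its amplitude is smooth, and its phase is
\[
\eta\cdot\tau_u(y')-w\cdot u/h .
\]
If $\supp\chi$ and $|y'-y|$ are small, the $u$-gradient of the phase has size at least $c(|\eta|+1/h)$. Its higher derivatives are $O(|\eta|)$. Integration by parts bounds the result by $C_N(|\eta|+1/h)^{-N}$ for every $N$. By Fourier inversion, $|T_bY|\le C_Nh^N\|Y\|_{L^1(K)}$ near $y$, for a fixed compact $K$ and every $N$.
\end{proof}

\begin{proposition}\label{prop:local}
Let $x_0\in U$. Every neighborhood of $x_0$ contains the support of a nonzero field in $\Vb\cap C_c^\infty(U)$.
\end{proposition}

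\begin{proof}
\emph{Step 1: an oscillation.} Take a real $\chi_0\in C_c^\infty(-3s_0,0)$ equal to $1$ on $[-2s_0,-s_0]$. The family
\begin{equation}\label{eq:Y0}
Y_h=-h^{-2}\int\chi_0(r)\,e^{-ir/h}\,(\varphi^{f_1}_r)^*f_2\,dr
\end{equation}
is tempered. On $U$ it equals $-h^{-2}e^{is/h}\int\chi_0(u-s)e^{-iu/h}e(u,z)\,du$. Integrate by parts on each side of $u=0$. Since $e$ is continuous and $\partial_se$ jumps by $v$, we obtain
\[
Y_h\sim e^{is/h}B,\qquad B=v+hB_1+h^2B_2+\cdots .
\]
This expansion holds in $C^\infty(U)$.

\emph{Step 2: localization.} Use the flows of Lemma~\ref{lem:embed}. Choose $b$ with $b(\Phi(x_0))=1$ and with small support, so that $S=\Phi^{-1}(\supp b)$ is a small compact neighborhood of $x_0$ in $U$. On $U$,
\[
T_bY_h\sim e^{is/h}A,\qquad A=av+hA_1+\cdots,\qquad a=b(\Phi),
\]
and all coefficients are supported in $S$. Let $Z_N$ be the sum of the first $N$ terms, extended by zero. We claim that for every compact $K$,
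\begin{equation}\label{eq:close}
\dist_{L^1(K)}(Z_N,\Vb\otimes\C)=O(h^N).
\end{equation}

Fix $x\in S$. Cover $K\setminus U$ by finitely many neighborhoods from Lemma~\ref{lem:filter}(2), and let $T^x$ be the product of the corresponding filters. It leaves expansions unchanged on a neighborhood $U_x$ of $x$, and makes tempered families negligible near $K\setminus U$. Since $\Phi$ is injective, we can write $b$ as a finite sum $\sum_l b_l$ with each $\Phi^{-1}(\supp b_l)$ contained in some $U_{x_l}$. The family $T_{b_l}Y_h$ is negligible on the rest of $U$, so $T^{x_l}$ preserves its expansion on all of $U$. Hence $\sum_lT^{x_l}T_{b_l}Y_h$ has the expansion $e^{is/h}A$ on $U$ and is negligible near $K\setminus U$. This proves \eqref{eq:close}. Note that $Z_N$ does not depend on $K$.

\emph{Step 3: a bracket.} Let $\psi$ be the conjugate flow above that has velocity $e_r$ on $U$. The field $[e_r,Z_N]$ has $BV$ norm $O(h^{-2})$, uniformly in $r$. Pulling back a compactly supported $BV$ field by a Lipschitz flow for time $t$ changes it in $L^1$ by $O(t)$ times its $BV$ norm. So \eqref{eq:lie} gives
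\[
\big\|t^{-1}(\psi_t^*Z_N-Z_N)-[e_r,Z_N]\big\|_{L^1}=O(th^{-2}).
\]
By \eqref{eq:close} on a larger compact set, the difference quotient is within $O(h^N/t)$ of $\Vb\otimes\C$ in $L^1(K)$. Take $t=h^6$ and $N=10$, and integrate in $r$ against the complex conjugate of the weight in \eqref{eq:Y0}. We find that $[\overline{Y_h},Z_N]$ is within $O(h^2)$ of $\Vb\otimes\C$ in $L^1(K)$.

The oscillating factors in this bracket cancel. Its expansion is
\begin{equation}\label{eq:bracket}
[\overline B,A]+\frac ih\big(ds(\overline B)\,A+ds(A)\,\overline B\big)=h^{-1}C_{-1}+C_0+hC_1+O(h^2),
\end{equation}
where the $C_j$ are smooth and supported in $S$. Suppose that one of them is nonzero. Since $K$ is arbitrary, the first nonzero one lies in $\Vb\otimes\C$, and its real or imaginary part is the required field.

\emph{Step 4: the bracket does not vanish.} We have $C_{-1}=2ia\,ds(v)\,v$. This is nonzero unless $ds(v)\equiv0$. In that case write $ds(A)=h\alpha+\cdots$ and $ds(\overline B)=h\beta+\cdots$. By \eqref{eq:bracket}, the equations $C_0=0$ and $ds(C_1)=0$ read
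\[
\partial_va=-i(\beta a+\alpha),\qquad
\partial_v\alpha=(\partial_v\beta)\,a-2i\beta\alpha .
\]
This is a homogeneous linear system for $(a,\alpha)$ along trajectories of $v$. If $S$ is small, the trajectory through $x_0$ leaves $S$, and there $a=\alpha=0$. The equations would then force $a(x_0)=0$, whereas $a(x_0)=1$.
\end{proof}

\subsection{Local Structure and Interpolation}

Fix $x_0\in U$. For an open set $B\subset U$, put $\fc(B)=\Vb\cap C_c^\infty(B)$. By Lemma~\ref{lem:real} and the enlargement of $\F$, we have $\fc(B)\subset\F$. The flows of these fields therefore preserve $\Vb$. Differentiating in time gives
\begin{equation}\label{eq:ideal}
[Y,\fc(B)]\subset\fc(B)\quad\text{whenever }Y\in\Vb\text{ is smooth on }B.
\end{equation}
If $x_0\in B$, some field in $\fc(B)$ is nonzero at $x_0$. To obtain one, move a field from Proposition~\ref{prop:local} slightly by the frame flows.

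Let $\fn$ be the Lie algebra on $U$ generated by the elements of $\Vb$ that are smooth on $U$. Let $L_x$ be the closure of its Taylor series at $x$, and put $L=L_{x_0}$.

If $Y\in\Vb$ and $k_\varepsilon$ is a mollifier, then the average $\int k_\varepsilon(t)\tau_t^*Y\,dt$ over the frame flows is smooth on $U$. It converges smoothly to $Y$ wherever $Y$ is smooth in $U$. So $L_x$ is also generated by all elements of $\Vb$ that are smooth at $x$. Consequently, a flow map that is smooth at $x$ carries $L_x$ to $L_{gx}$ whenever $x,gx\in U$. In particular, the $k$-jets of $\fn$ form a smooth vector bundle over $U$.

\begin{proposition}\label{prop:six}
$L$ is one of the six algebras in Proposition~\ref{prop:cartan}. For every open $B$ with $x_0\in B\subset U$, the Taylor series of $\fc(B)$ at $x_0$ contain $L'$ in their closure.
\end{proposition}

\begin{proof}
The frame shows that the values of $L$ span. Suppose that $L$ were finite-dimensional. Then for some $k$, the $(k+1)$-jet of a field in $\fn$ would be a linear function of its $k$-jet, with smooth coefficients. The $k$-jet would solve a linear differential equation along each segment in $U$. No nonzero field in $\fn$ could then have compact support, contrary to Proposition~\ref{prop:local}.

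Suppose that some subalgebra lies strictly between $L_0$ and $L$. Let $P_0$ be its space of values at $x_0$, and define a distribution $P$ near $x_0$ by $P_{\tau_tx_0}=D\tau_t(x_0)P_0$. At each $x$, the fields in $\fn$ with value in $P_x$ form a subalgebra.

We check that $\fn$ preserves $P$. Let $H$ be the connected group generated by the linear parts of $L_0$. It preserves $P_0$. The lifts of $\fn$ to the frame bundle span an involutive distribution of constant rank $n+\dim H$. Its local leaf through the identity frame consists of the frames $D\tau_t(x_0)k$, with $k\in H$ near the identity. The local flows of $\fn$ preserve this leaf, and each of its frames sends $P_0$ to $P$. So they preserve $P$.

Next, $P$ is involutive. Given sections $Z,Z'$ of $P$, choose $Y,Y'\in\fn$ with the same values at $x$. Then at $x$,
\[
[Z,Z']=[Y,Z']+[Z,Y']-[Y,Y']\in P_x .
\]
The transversal components of all fields in $\fn$ are therefore constant along the plaques of $P$. After mollification, this contradicts Lemma~\ref{lem:rank}(2). Thus $L_0$ is maximal.

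By \eqref{eq:rankone}, the linear parts of $L_0$ include a matrix of real rank one. Such a matrix commutes with no complex structure, so Proposition~\ref{prop:cartan} gives the first claim. The second follows because, by \eqref{eq:ideal}, the closure in question is a nonzero ideal of $L$.
\end{proof}

\begin{corollary}\label{cor:uip}
For every open ball $D$, the flow maps of the enlarged family that are supported in $D$ act transitively on $N$-tuples of distinct points of $D$. The original family has the UIP.
\end{corollary}

\begin{proof}
Every neighborhood of $x_0$ supports $n$ fields of $\F$ that are independent at $x_0$. Conjugate their flows by elements of $\A$. This lets us move each point of a given tuple over a neighborhood, while fixing the other points. So the orbits are open, and connectedness gives the first claim.

This construction gives a continuous family of flow maps, with $Nn$ parameters, which maps a parameter ball homeomorphically onto a neighborhood of the tuple. Replace its factors by close paths from the original family. By Brouwer degree, the image still contains an open set. So the original group has an open orbit in $\Conf_N$. By the first claim, all its orbits are dense. Hence it has only one.
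\end{proof}

For a coordinate ball $B$ and a model, write $\fm(B)$ for the smooth fields of that model on $B$. Write $\fm_c(B)$ for those with compact support.

\begin{proposition}\label{prop:model}
Suppose that $\F$ has no invariant measure. Then there are a smooth coordinate ball $B\subset U$ centered at $x_0$ and a flow map $\gamma$ such that $\gamma=\delta_\lambda$ on $B$, with $0<\lambda<1$. Moreover, for the model $L'$,
\begin{equation}\label{eq:model}
[\fm_c(B),\fm_c(B)]\subset\fc(B)\subset\fm_c(B).
\end{equation}
\end{proposition}

\begin{proof}
By Borel's lemma, choose smooth coordinates centered at $x_0$ in which $L$ has its standard form.

\emph{Step 1: a contraction.} If $L'$ is $\mathsf W$ or $\mathsf K$, take $X\in\fc(U)$ with the $2$-jet of $E$, and put $\gamma=\varphi^X_{-1}$.

Let $L'$ be $\mathsf S$ or $\mathsf H$. Suppose first that $\det Dg(x_0)=1$ for every $g\in\A$ that fixes $x_0$ and is smooth there. Almost every $x$ is sent to $x_0$ by some $g$ that is smooth at $x$, and $\rho(x)=\det Dg(x)$ is then well defined. It satisfies $\rho(gx)\det Dg(x)=\rho(x)$ a.e.\ for each $g\in\A$. Near $x_0$ it is smooth and positive, so by transitivity it is measurable and locally bounded. Thus $\rho\,dx$ is an invariant measure, a contradiction.

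So some such $g$ has $\det Dg(x_0)<1$. Its derivative normalizes the linear isotropy algebra of $L'$, which is $\mathfrak{sl}$ or $\mathfrak{sp}$. Hence $Dg(x_0)^2=\lambda M$, with $0<\lambda<1$ and $M$ in $SL$ or $Sp$. These groups are connected. By Proposition~\ref{prop:six}, a composition of flows from $\fc(U)$ fixes $x_0$ and has derivative $M^{-1}$ there. Composing it with $g^2$ gives $\gamma$ with $D\gamma(x_0)=\lambda I$.

Apply Proposition~\ref{prop:stern}, with $k=2$ in the first case and $k=1$ in the second. We obtain $\gamma=\delta_\lambda$ on a coordinate ball $B$. The change of coordinates does not alter the term of lowest weight of any field.

\emph{Step 2: rescaling.} Let $Q\in L'$ be a polynomial field with $\delta_\lambda^*Q=\lambda^jQ$. Some $X\in\fc(U)$ has $Q$ as its term of lowest weight. The fields $\lambda^{-jk}(\gamma^k)^*X\in\Vb$ converge to $Q$ in $C^\infty(B)$. So every field in $\fm(B)$ is a smooth limit on $B$ of elements of $\Vb$, and \eqref{eq:ideal} gives
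\begin{equation}\label{eq:ideal2}
[\fm(B),\fc(B)]\subset\fc(B).
\end{equation}

It also follows that for each $x\in B$, the algebra $L_x$ contains the standard model at $x$. Hence so does its closed derived algebra. The latter is a copy of $L'$, so its $k$-jets have the same dimension as those of the model, and the two are equal. Thus $L_x$ normalizes the model. A compactly supported field that rescales the volume or symplectic form at a constant rate must preserve it. Therefore $\fc(B)\subset\fm_c(B)$.

\emph{Step 3: displacement.} Take $X\in\fc(B)$ with $X(x_0)\ne0$. Choose $t$ and a small ball $B'$ around $x_0$ with $\varphi^X_t(B')\cap B'=\emptyset$. For $Y\in\fm_c(B')$, the field $Z=\int_0^t(\varphi^X_r)^*Y\,dr$ lies in $\fm(B)$. By \eqref{eq:ideal2},
\[
(\varphi^X_t)^*Y-Y=[X,Z]\in\fc(B).
\]
Now bracket with any $Y'\in\fm_c(B')$. The first term drops out because the supports are disjoint, so $[Y,Y']\in\fc(B')$. Replace $B$ by $B'$.
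\end{proof}

We will use one consequence repeatedly. Let $Q$ be a polynomial field of the model, and let $C\subset B$ be compact. Then $Q$ agrees on $C$ with a field of $\fc(B)$ supported in any given neighborhood of $C$. To see this, write $Q$ as a sum of brackets, cut off the factors, and apply \eqref{eq:model}.

\subsection{Approximation and the Proofs of Theorems~\ref{thm:kink} and~\ref{thm:unif}}

In the next two lemmas we assume that there is no invariant measure and that the model is $\mathsf S$ or $\mathsf H$.

\begin{lemma}\label{lem:scale}
There is a measure $m$ on $\R^n$, locally comparable to Lebesgue measure and equal to coordinate volume on $B$, that each flow map multiplies by a constant.
\end{lemma}

\begin{proof}
Work in the coordinates of $B$. Let $g\in\A$ and $X\in\fc(B\cap g^{-1}B)$. The field $(g^{-1})^*X$ lies in $\Vb$ and has compact support in $B$. Small translations near its support are realized by flows from $\fc(B)$. So its mollifications lie in $\fc(B)$, and they are divergence-free by \eqref{eq:model}. Thus $(g^{-1})^*X$ is weakly divergence-free. Changing variables gives $\dv(X\det Dg)=0$. Taking $X$ locally equal to each constant field shows that $\det Dg$ is locally constant on $B\cap g^{-1}B$.

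The sets $gB$ cover $\R^n$. The images of coordinate volume on them therefore agree on overlaps up to locally constant positive factors. Since $\R^n$ is simply connected, they can be rescaled locally and glued to a measure $m$, which is unique up to a constant factor. By uniqueness, each flow map multiplies $m$ by a constant.
\end{proof}

\begin{lemma}\label{lem:rearr}
Let $D$ be an open ball. Every $m$-preserving measurable bijection of $D$ is a limit in measure of flow maps supported in $D$.
\end{lemma}

\begin{proof}
Flow maps supported in $D$ preserve $m$. Let $\mathcal R$ be their closure in the group of $m$-preserving bijections of $D$.

Consider first a cube $Q\Subset B$, and two dyadic subcubes adjacent in the direction $x_i$. Pick $j\ne i$, taking the conjugate coordinate in the model $\mathsf H$. The two subcubes project to a rectangle in the $(x_i,x_j)$-plane. Fill most of this rectangle by homothetic, centrally symmetric, smooth convex curves. Use the enclosed area as a Hamiltonian, cut off near the center and the boundary. Where the cutoff is inactive, all curves have the same period, and half a period gives the half-turn.

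Multiply this Hamiltonian by a cutoff in the remaining coordinates. Then alter it on a small set, away from these trajectories, to get a function $F$ with integral zero. Let $X_F$ be its Hamiltonian field in the model $\mathsf H$, and put $X_F=\partial_jF\,\partial_i-\partial_iF\,\partial_j$ in the model $\mathsf S$. We can write $F=\sum_k\partial_kF_k$ with $F_k\in C_c^\infty(Q)$, so $X_F=\sum_k[\partial_k,X_{F_k}]$. Cutting off $\partial_k$ and using \eqref{eq:model} gives $X_F\in\fc(B)$. Its flow exchanges the two subcubes up to arbitrarily small measure, and fixes the others.

Such exchanges generate all permutations of dyadic subcubes, and these approximate every measure-preserving bijection of $Q$~\cite{Ha}. By conjugation, each point of $D$ has a neighborhood all of whose $m$-preserving bijections lie in $\mathcal R$. Using chains of overlapping neighborhoods, $\mathcal R$ contains the exchanges of any two sufficiently small sets of equal measure in two such neighborhoods. These generate a dense subgroup.
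\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:kink}]
The UIP is Corollary~\ref{cor:uip}.

Suppose that $m$ is an invariant measure. It has full support. On a frame ball it equals its average over the frame flows, so it has a smooth density there. By transitivity, it is locally comparable to Lebesgue measure everywhere. Let $K$ be the unit cube and $D_\varepsilon$ the ball of radius $\varepsilon\le1$ about $0$. For all $g\in\A$,
\[
|K\cap g^{-1}D_\varepsilon|\le C\,m(D_\varepsilon)\le C'\varepsilon^n .
\]
So the zero map cannot be approximated on $K$.

Now suppose that there is no invariant measure. Let $\Psi$ be continuous, $K$ a cube and $\varepsilon>0$.

\emph{Models $\mathsf W$ and $\mathsf K$.} Let $E_x$ be the image of $E$ under the translation taking $0$ to $x$. For $\mathsf K$ we use the Heisenberg translation, which is affine and contact. After shrinking $B$, we have $\langle E_x(y),y-x\rangle\ge\frac12|y-x|^2$ for $x\in B$. So every closed ball in $B$ is contracted to its center by a flow from $\fc(B)$, supported in an arbitrarily small neighborhood of that ball.

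Let $D$ be an open ball containing $K\cup\Psi(K)$. Divide $K$ into small cubes, each contained in some $gB$, on which $\Psi$ oscillates by at most $\varepsilon$. Apply the Vitali covering theorem to the preimages in $B$ of their interiors. We obtain finitely many disjoint compact sets $C_j\subset K$, covering all but measure $\varepsilon^p$ of $K$, and points $p_j\in C_j$. We also obtain flow maps $\kappa_t$, supported in $D$, with $\kappa_t\to p_j$ uniformly on $C_j$ as $t\to\infty$.

By Corollary~\ref{cor:uip}, some flow map $g$ supported in $D$ satisfies $|g(p_j)-\Psi(p_j)|\le\varepsilon$ for all $j$. For large $t$, we have $|g\circ\kappa_t-\Psi|\le3\varepsilon$ on each $C_j$. On the rest of $K$ the error is at most $\operatorname{diam}D$. So the $L^p$ error is $O(\varepsilon)$.

\emph{Models $\mathsf S$ and $\mathsf H$.} Partition $K$ into finitely many Borel sets $K_j$. Choose them, together with disjoint balls $D_j$, so that $|\Psi(x)-y|\le\varepsilon$ for $x\in K_j$ and $y\in D_j$. By Lemma~\ref{lem:scale},
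\[
m(\gamma^kK)=\lambda^{nk}m(K)<\min_jm(D_j)
\]
for large $k$. Fix such a $k$, and an open ball $D$ containing $\gamma^kK$ and all the $D_j$. Some $m$-preserving bijection $T$ of $D$ sends each $\gamma^kK_j$ into $D_j$. Then $|T\circ\gamma^k-\Psi|\le\varepsilon$ a.e.\ on $K$. By Lemma~\ref{lem:rearr} and bounded convergence, $T\circ\gamma^k$ is a limit of flow maps in $L^p(K)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:unif} for families with a kink]
An invariant measure gives (b). If there is none, Proposition~\ref{prop:model} applies, and the models $\mathsf S$ and $\mathsf H$ give (b) by Lemma~\ref{lem:scale}.

In the model $\mathsf K$, the contact hyperplane at $x\in B$ is the only hyperplane invariant under the linear isotropy of $L_x$. So it is respected by every flow map that is smooth at $x$ and sends $x$ into $B$. The points sent into $B$ by a flow map that is smooth there form an open set of full measure. Pulling the contact structure back to this set gives (c).

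In the model $\mathsf W$, the identity
\[
2a\,\partial_i=[\partial_i,x_ia\,\partial_i]-[x_i\partial_i,a\,\partial_i]
\]
and \eqref{eq:model} show that $\fc(B)$ contains all smooth fields with compact support in $B$. Let $X$ be smooth with compact support in $gB$, where $g\in\A$. Mollifying the fields that define $g$ gives smooth diffeomorphisms $g_\varepsilon\to g$. For small $\varepsilon$ we have $g_\varepsilon^*X\in\fc(B)$, and
\[
g\circ\varphi_t^{g_\varepsilon^*X}\circ g^{-1}\longrightarrow\varphi_t^X .
\]
So $X$ is admissible. By a partition of unity, all fields of class $C_c^\infty$ are admissible. On any compact set, an orientation-preserving diffeomorphism agrees with the time-one map of a compactly supported time-dependent field. Approximating that field by one that is piecewise constant in time proves (a).

Finally, the property of multiplying $m$ by a constant passes to locally uniform limits that are homeomorphisms. A measure as in (b) has full support. So this property fails for a compactly supported diffeomorphism that maps a ball onto a smaller concentric ball. Hence (a) and (b) exclude each other.
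\end{proof}

\subsection{Piecewise Affine Families and the Proof of Theorem~\ref{thm:relu}}\label{sec:pl}

\begin{lemma}\label{lem:pl}
Let $\F$ be piecewise affine, two-point controllable and not affine. Then $\F$ acquires a kink after admissible piecewise affine fields are adjoined to it.
\end{lemma}

\begin{proof}
Let $\fg\supset\F$ be the vector space of all admissible piecewise affine fields. The bracket of two members is affine on each cell of a common hyperplane arrangement. If it has no continuous extension, then it jumps across some facet, and we have a kink. If it extends continuously, then it lies in $\fg$ by the remark after Lemma~\ref{lem:euler}. Suppose, for a contradiction, that $\fg$ has no kink. Then it is a Lie algebra.

Any two members of $\fg$ generate a finite-dimensional subalgebra, because all their brackets are affine on the same finitely many cells. By \eqref{eq:lie}, $(\varphi^f_t)^*Y=e^{t\operatorname{ad}f}Y\in\fg$ for $f,Y\in\fg$. Thus $\V\subset\fg$.

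We claim that the values of $\fg$ span $\R^{2n}$ at \emph{every} pair $(x,y)\in\Conf_2$. Choose $g\in\A$ with $(gx,gy)\in O$, and let $Y$ be a nontrivial linear combination of the $2n$ velocities in Lemma~\ref{lem:rank}. The inequality $|Y\circ g|\le C|g^*Y|$ holds a.e., and hence everywhere by continuity. So $g^*Y$ does not vanish at both $x$ and $y$. This proves the claim.

Take $f\in\F$ that is not affine. Its derivative jumps by some $a\otimes\nu\ne0$ across a connected, relatively open piece $\Gamma$ of a hyperplane. For $Y\in\fg$, the jump of $DY$ at almost every point of $\Gamma$ is $a_Y\otimes\nu$, where $a_Y$ takes finitely many values. Since there is no kink, \eqref{eq:jump} gives
\[
(\nu\cdot Y)\,a=(\nu\cdot f)\,a_Y\quad\text{a.e.\ on }\Gamma .
\]
If $\nu\cdot f\equiv0$ on $\Gamma$, then $\nu\cdot Y\equiv0$ there for all $Y\in\fg$. Otherwise, shrink $\Gamma$ so that $\nu\cdot f$ has no zero on it. The ratio $(\nu\cdot Y)/(\nu\cdot f)$ is then continuous and takes finitely many values, so it is constant on $\Gamma$. In both cases $\fg$ fails to span at pairs of points of $\Gamma$, a contradiction.
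\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:relu} and the rest of Theorem~\ref{thm:unif}]
The UIP includes two-point controllability. It also excludes affine families, whose flows preserve collinearity.

Conversely, let $\F$ be two-point controllable and not affine. Enlarge it as in Lemma~\ref{lem:pl}, and apply the results for families with a kink. The enlargement changes neither the limits of flow maps nor the invariant measures. The degree argument in Corollary~\ref{cor:uip} gives exact interpolation for $\F$ itself, since all adjoined fields are admissible for it. Statements (b) and (c) pass to subfamilies.
\end{proof}

\end{document}
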